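\documentclass{amsart}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\VR}{VR}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Lip}{Lip}

\title{The Lipschitz constant of the expected Euler characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Paik and van Koert proved that the expected Euler characteristic of the Vietoris-Rips complex of $n$ random points on a Riemannian manifold is Lipschitz in the scale, provided that the measure of a ball is $K$-Lipschitz in its radius.
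We show that the best constant valid for all manifolds has order $Kn^2\Lambda^n$, where $\Lambda=1.27846\ldots$ solves $(\Lambda-1)e^{\Lambda}=1$.
The extremal examples depend on $n$, but exponential growth also occurs on a fixed manifold with its uniform measure, for a set of sample sizes of lower density at least $1-\eta$.
For each $\eta>0$, we prove this for a suitable metric on any closed manifold of dimension at least three, and for the standard metric on real and complex projective spaces of sufficiently large dimension.
\end{abstract}

\maketitle

\section{Introduction}
Barcodes move little when the data move little \cite{CEH}.
Numerical summaries of a Vietoris-Rips complex, such as its Euler characteristic, behave less well: for a given point cloud they are step functions of the scale.
Paik and van Koert \cite{PvK} showed that taking expectation values removes the jumps.
To state their result for the Euler characteristic, let $\X_n=(X_1,\ldots,X_n)$ be independent samples from a probability measure $\mu$ on a Riemannian manifold $M$, and put
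$$
E_n(t):=\E[\chi(\VR(\X_n,t))],\qquad t\geq 0.
$$
They consider complete, oriented manifolds with measures induced by semi-positive top-forms, and assume that
\begin{equation}
\label{eq:K}
|\mu(B_b(p))-\mu(B_a(p))|\leq K|b-a|\qquad\text{for all }p\in M\text{ and }a,b\in\R.
\end{equation}
The proof of their Theorem~1.1 then bounds the Lipschitz constant $\Lip(E_n)$ by $n(n-1)2^nK$.

Since samples are large in practice, it matters how much of this constant is an artifact of the proof.
The factor $2^n$ bounds the number of simplices.
It can be replaced by $4^{n/5}\approx 1.3195^n$, because Adamaszek \cite{Ada} proved this bound for the reduced total Betti number of a clique complex on $n$ vertices.
His bound is attained, so estimates for individual clique complexes cannot give a smaller base.
On the other hand, extremal configurations should be rare, and their Euler characteristics can cancel in the expectation.
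Moreover, on the circle we have $|\chi|\leq n$ by the classification in \cite{AA}, so there $\Lip(E_n)$ is polynomially bounded.
One may therefore hope for a polynomial bound in general, or at least on each closed manifold.

We show that both hopes are false, and we find the right order of the universal constant.
Let $\gamma=0.27846\ldots$ be the positive solution of $\gamma e^{\gamma}=1/e$, and put $\Lambda:=1+\gamma$.
All manifolds in this paper are connected.

\begin{theorem}
\label{thm:optimal}
There are absolute constants $C$ and $n_0$ with the following properties.
\begin{itemize}
\item If $\mu$ is a Borel probability measure on a complete Riemannian manifold and satisfies \eqref{eq:K}, then for all $n\geq1$
$$
\Lip(E_n)\leq CKn^2\Lambda^n.
$$
\item For every $d\geq2$ and $n\geq n_0$ there is a closed, oriented Riemannian $d$-manifold, with a probability measure induced by a smooth positive top-form, such that \eqref{eq:K} holds with $K=1$ and
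$$
\Lip(E_n)\geq c_d\,n^2\Lambda^n.
$$
Here $c_d>0$ depends only on $d$.
\end{itemize}
\end{theorem}

Other values of $K$ are obtained by rescaling the metric.
The manifolds in this theorem change with $n$, whereas in statistics the manifold is fixed and the sample grows.
The next result shows that exponential growth survives in that setting, even for the uniform measure.
By the lower density of $\mathcal N\subseteq\N$ we mean $\liminf_{n}|\mathcal N\cap[1,n]|/n$.

\begin{theorem}
\label{thm:fixed}
Let $0<\eta<1$.
Let $M$ be a closed smooth manifold of dimension at least $3$, or a closed orientable surface whose genus is sufficiently large in terms of $\eta$.
Then there are a smooth Riemannian metric on $M$, a constant $c>0$ and a set $\mathcal N$ of lower density at least $1-\eta$ such that, for the normalized volume measure,
$$
\max_t|E_n(t)|\geq e^{cn}\qquad\text{for all }n\in\mathcal N.
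$$
\end{theorem}

We have $E_n(t)=1$ for $t\geq\diam M$, so $\Lip(E_n)$ grows exponentially along $\mathcal N$.
So does the constant for any other fixed modulus of continuity.
The same conclusions hold for the expected total Betti number, since the total Betti number is at least $|\chi|$.
The metrics in Theorem~\ref{thm:fixed} are made for the purpose, but the phenomenon also occurs on classical spaces.

\begin{theorem}
\label{thm:projective}
For every $0<\eta<1$ there are $d_0$ and $c>0$ such that the following holds.
Let $M$ be $\R P^d$ or $\C P^d$ with $d\geq d_0$, with the standard metric and the normalized volume measure.
Then there are a set $\mathcal N$ of lower density at least $1-\eta$ and scales $t_n$ such that for $n\in\mathcal N$
\begin{itemize}
\item $|E_n(t_n)|\geq e^{cn}$, and
\item $\VR(\X_n,t_n)$ is contractible with probability $1-O(1/n)$.
\end{itemize}
\end{theorem}

At these scales, the average of $o(n)$ independent measurements of the Euler characteristic is exactly $1$ with probability tending to one, although its expectation is exponentially large.

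The closest earlier results that we know concern the circle.
Lim \cite{Lim} computed the expected Euler characteristic of random \v{C}ech complexes on $S^1$ and found spikes of height proportional to $n$.
Park \cite{Park} determined the distribution of the homotopy type of the Vietoris-Rips complex.
Outside geometry, Knill \cite{Knill} observed oscillations of growing amplitude in the expected Euler characteristic of Erd\H{o}s-R\'enyi clique complexes.
We know of no earlier superpolynomial lower bound for $|E_n|$ on a fixed manifold.

The upper bound in Theorem~\ref{thm:optimal} rests on a theorem of Bollob\'as \cite{Bol} about clique counts.
For the other two theorems, the difficulty is to rule out cancellation in an alternating sum whose terms cannot be computed.
We do this by extrapolating $E_n(t)$ to a negative sample size, where all terms have the same sign.
This method has limits.
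It loses a small proportion of the sample sizes, the thresholds for the genus and for $d_0$ are enormous, and the rate $c$ is far below $\log\Lambda$.
We do not know whether exponential growth occurs on round spheres of dimension at least two.

\section{Preliminaries}

\subsection{Generating functions and notation}
The {\bf Vietoris-Rips complex} $\VR(\X_n,t)$ has vertices $1,\ldots,n$.
A nonempty set of vertices is a simplex if the corresponding points have diameter at most $t$.
We write $\dist$ for the Riemannian distance, and $[w^n]f(w)$ for the coefficient of $w^n$ in a power series.
For a Borel set $U\subseteq M$, let $p_k(t;U)$ be the probability that $X_1,\ldots,X_k$ lie in $U$ and have diameter at most $t$, with $p_0=1$.
The {\bf partition function} of $U$ is
$$
Z_t(x;U):=\sum_{k\geq0}p_k(t;U)\frac{x^k}{k!}.
$$
We omit $U$ if $U=M$.
Counting simplices gives
\begin{equation}
\label{eq:euler}
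1-E_n(t)=\sum_{k=0}^n(-1)^k\binom nk p_k(t)=n!\,[w^n]\,e^wZ_t(-w).
\end{equation}
For $x\geq0$ and disjoint Borel sets $U,V$, the following rules are immediate from the definition.
\begin{itemize}
\item[(Z1)] $Z_t(x;U)\leq e^{x\mu(U)}$, with equality if $\diam U\leq t$.
\item[(Z2)] $Z_t(x;U\cup V)\leq Z_t(x;U)Z_t(x;V)$, with equality if all distances between $U$ and $V$ are at most $t$.
\item[(Z3)] $Z_t(x;U\cup V)=Z_t(x;U)+Z_t(x;V)-1$ if all distances between $U$ and $V$ exceed $t$.
\end{itemize}

\subsection{Extremal clique densities}
For $n\geq0$ and $N\geq1$ we put
$$
\tau(n,N):=\sum_{k=0}^n(-1)^k\binom nk\binom Nk\frac{k!}{N^k}=n!\,[w^n]\,e^w\Big(1-\frac wN\Big)^N.
$$
Bollob\'as \cite{Bol} proved that every linear combination of clique counts is maximized by a complete multipartite graph.
The next statement is a continuous form of his theorem.
We include the proof, which is the symmetrization argument in the weighted form of Motzkin and Straus \cite{MS}.

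\begin{proposition}
\label{prop:bollobas}
For every Borel probability measure on $M$ and all $n$ and $t$, we have $|1-E_n(t)|\leq\sup_{N}|\tau(n,N)|$.
\end{proposition}

\begin{proof}
For a finite graph $G$ and a probability vector $y$ on its vertices, define
$$
f_G(y):=\sum_{\sigma}(-1)^{|\sigma|}\binom n{|\sigma|}|\sigma|!\prod_{v\in\sigma}y_v,
$$
where $\sigma$ runs over all cliques, including the empty one.
Among the maximizers of $f_G$, choose one with the smallest support, and let $u\neq v$ lie in this support.
If we vary $y_u$ and $y_v$ while keeping their sum fixed, then $f_G$ cannot be convex, since otherwise we could shrink the support.
If $u$ and $v$ were not adjacent, then $f_G$ would be affine under this variation.
So the support is a clique.
Under the same variation, $f_G$ now has the form $\alpha+\beta y_uy_v$.
It follows that $\beta>0$ and $y_u=y_v$.
Hence the maximum equals $\tau(n,N)$ for some $N$.
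The same argument applies to the minimum.

Now let $G$ be the $1$-skeleton of $\VR(\X_m,t)$ and let $y$ be uniform.
Then
$$
\E[f_G(y)]=\sum_{k=0}^n(-1)^k\binom nk\binom mk\frac{k!}{m^k}\,p_k(t),
$$
which tends to $1-E_n(t)$ as $m\to\infty$.
\end{proof}

\subsection{Tools from Riemannian geometry}
We will glue pieces to a manifold, and we need to do so without creating shortcuts.
Suppose that a boundary component of a piece is a round sphere of radius $\delta$.
We say that it has a {\bf long collar} if it has a neighborhood isometric to its product with $[0,\pi\delta]$.
A path that leaves this sphere into the collar, and later returns through the collar, can be replaced by a path in the sphere that is no longer.
Indeed, if the path stays in the collar then we project it, and otherwise its length is at least $2\pi\delta$.

\begin{proposition}
\label{prop:surgery}
Let $(M_1,g_1)$ be a closed Riemannian manifold of dimension $d\geq2$.
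Let $M$ be obtained from $M_1$ by a connected sum with a closed manifold at one point and, if $d\geq3$, by surgery on finitely many framed circles.
Let $\Sigma$ be the disjoint union of this point and these circles.
For every neighborhood $U$ of $\Sigma$ and every $\epsilon>0$, there is a smooth metric on $M$ that agrees with $g_1$ on $M_1\setminus U$, does not decrease distances between points of $M_1\setminus U$, and has volume at most $\vol(M_1)+\epsilon$.
\end{proposition}

\begin{proof}
On a framed tubular neighborhood of one of the circles, use polar coordinates $(\theta,s,\omega)$ in $S^1\times[0,1]\times S^{d-2}$.
For some constant $a$ we have $g_1\leq a^2(d\theta^2+ds^2+s^2g_{S^{d-2}})$.
Remove $\{s<\delta\}$.
On $\{\delta\leq s\leq3\delta\}$, use a cutoff function to interpolate between $g_1$ near $s=3\delta$ and $a^2(d\theta^2+ds^2+9\delta^2g_{S^{d-2}})$ near $s=\delta$.
The resulting metric is at least $g_1$.
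Now glue in $D^2\times S^{d-2}$ with the metric $a^2(g_{D^2}+9\delta^2g_{S^{d-2}})$, where $g_{D^2}$ is a fixed metric whose boundary is a unit circle with a long collar.
By the formula for distances in a product, a path in this piece between two boundary points is no shorter than their distance within the boundary.
The modified region has volume $O(\delta^{d-2})$.

At the point we do the same, without the coordinate $\theta$ and with $S^{d-1}$ in place of $S^{d-2}$.
We glue in the other summand with a ball removed.
It carries a fixed metric whose boundary is a unit sphere with a long collar, with all lengths scaled by $3a\delta$.
Here the modified region has volume $O(\delta^d)$.
The claim follows by taking $\delta$ small.
\end{proof}

\section{Proof of the optimality theorem}
We first estimate the numbers $\tau(n,N)$, together with the variant
$$
\tau^*(n,N):=n!\,[w^n]\,\frac{w^2}{2}e^w\Big(1-\frac wN\Big)^{N-1}.
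$$
The number $\Lambda$ enters as the best constant in the classical bound $|\phi(w)|\leq e^{\Lambda|w|}$ for the Weierstrass factor $\phi(w):=(1-w)e^w$.

\begin{proposition}
\label{prop:saddle}
There is an absolute constant $C$ such that $|\tau(n,N)|\leq C\Lambda^n$ for all $n$ and $N$.
If $\lambda:=\Lambda^2/\gamma$ and $N=\lfloor n/\lambda\rfloor$, then as $n\to\infty$
$$
|\tau(n,N)|\sim\frac{\Lambda^n}{\sqrt{1-\gamma}},\qquad
|\tau^*(n,N)|\sim\frac{\gamma}{2\Lambda^2\sqrt{1-\gamma}}\,n^2\Lambda^n.
$$
\end{proposition}

\begin{proof}
We claim that for $w=ue^{i\theta}$ with $u\geq 0$,
\begin{equation}
\label{eq:phi}
\log|\phi(w)|\leq\Lambda u-\tfrac13u(1-\cos\theta).
\end{equation}
Write $v=u(1-\cos\theta)$, so that $\log|\phi(w)|=u-v+\log|1-w|$ and $|1-w|^2=(u-1)^2+2v$.
If $u\geq1$, then $e^{\gamma u}=\gamma^{-1}e^{\gamma(u-1)-1}\geq u-1$.
Hence
$$
\log|1-w|\leq\tfrac12\log(e^{2\gamma u}+2v)\leq\gamma u+e^{-2\gamma}v\leq\gamma u+\tfrac23v.
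$$
If $u\leq1$, then the inequality $\log|1-w|\leq\frac12(|1-w|^2-1)$ gives $\log|\phi(w)|\leq u^2/2\leq(\Lambda-\frac23)u$, and $v\leq 2u$.
This proves \eqref{eq:phi}.

Let $n\geq1$.
We apply Cauchy's formula to $\phi(w/N)^N$ on the circle $|w|=n/\Lambda$.
By \eqref{eq:phi} and Stirling's formula,
$$
|\tau(n,N)|\leq\frac{n!\,e^n}{n^n}\,\Lambda^n\cdot\frac1{2\pi}\int_{-\pi}^{\pi}e^{-n(1-\cos\theta)/(3\Lambda)}\,d\theta\leq C\Lambda^n.
$$

For the asymptotics, put $s:=1+1/\gamma$, so that $\lambda=\Lambda s$ and $|\phi(s)|=e^{\lambda}$.
By Cauchy's formula on the circle $|w|=Ns$, both $\tau(n,N)$ and $N^{-2}\tau^*(n,N)$ have the form
$$
\frac{n!\,\phi(s)^N}{(Ns)^n}\cdot\frac1{2\pi}\int_{-\pi}^{\pi}h(se^{i\theta})\Big(\frac{\phi(se^{i\theta})}{\phi(s)}\Big)^Ne^{-in\theta}\,d\theta,
$$
with $h=1$ and $h(w)=w^2/(2-2w)$ respectively.
Since $\lambda N=n+O(1)$, the first factor has modulus $n!\,\Lambda^ne^{\lambda N}(\lambda N)^{-n}\sim\sqrt{2\pi n}\,\Lambda^n$.
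By \eqref{eq:phi}, the quotient in the integrand has modulus at most $e^{-s(1-\cos\theta)/3}$.
Near $\theta=0$ its logarithm is
$$
i\lambda\theta-\tfrac12(1-\gamma)\lambda\theta^2+O(\theta^3).
$$
After substituting $\theta=y/\sqrt n$, dominated convergence shows that the second factor is asymptotic to $h(s)/\sqrt{2\pi(1-\gamma)n}$.
For the second choice of $h$ we have $N^2|h(s)|=\gamma N^2s^2/2\sim\gamma n^2/(2\Lambda^2)$, and the claim follows.
\end{proof}

Next we construct the extremal manifolds.
For $N,q\geq1$, put
$$
Z_{N,q}(x):=\big(1+q(e^{x/(Nq)}-1)\big)^N.
$$

\begin{proposition}
\label{prop:hairs}
For every $d\geq2$ there is a constant $K_d$ with the following property.
For all $N\geq2$ and even $q\geq4$, there are a closed, oriented Riemannian $d$-manifold, a probability measure with smooth density satisfying \eqref{eq:K} with $K=K_d$, and a scale $t$ such that
$$
Z_t=Z_{N,q}\qquad\text{and}\qquad Z_{t+1/(Nq)}=Z_{N,q/2}.
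$$
\end{proposition}

\begin{proof}
Let $G=\Z_N\times\Z_q$, $H=\{0\}\times\Z_q$ and $Q=Nq$.
Number the classes $\{g,-g\}$ with $g\neq0$ consecutively from $1$.
Start with the classes outside $H$, say $j_0$ in total, and give the number $j_0+1$ to the class of $(0,q/2)$.
Let $\iota(g)$ be the number of the class of $g$.
Form a metric graph $\Gamma$ by joining any two distinct $u,v\in G$ by an edge of length $1+\iota(u-v)/Q$.
These lengths lie between $1$ and $2$, so the edges are shortest paths.
At every $v\in G$, attach a pendant edge of length $\ell:=1/(4Q)$.

We thicken $\Gamma$ to a closed, oriented manifold $M$.
Replace each edge by a cylinder of the same length whose cross-section is a round $(d-1)$-sphere of radius $\delta$.
Replace each $v\in G$ by a $d$-sphere with $Q$ holes, and each free end by a disk.
These pieces carry fixed metrics whose boundary components are unit spheres with long collars, with all lengths scaled by $\delta$.
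The collapsing map $M\to\Gamma$ is $1$-Lipschitz and decreases distances by $O(\delta)$ at most.
We take $\delta$ small in terms of $Q$ and $d$.

Let $T_v$ be the pendant cylinder at $v$.
It has coordinates $(s,\omega)\in[0,\ell]\times S^{d-1}$, where the disk is attached at $s=\ell$.
Choose a smooth function $0\leq f\leq8$ with support in $(4\delta,\ell-4\delta)$ and integral $1/Q$.
On each $T_v$, let $\mu$ be the product of $f(s)\,ds$ and the uniform probability measure on the sphere.

We have $\diam T_v<1$.
For $u\neq v$, the distances between $T_u$ and $T_v$ exceed $1+\iota(u-v)/Q$ by an amount between $0$ and $3/(4Q)$.
So at the scale $t:=1+(j_0+3/4)/Q$, a point of $T_u$ and a point of $T_v$ are non-adjacent exactly when $u-v\in H\setminus\{0\}$.
At the scale $t+1/Q$, the difference $(0,q/2)$ is removed from this set.
The rules (Z1)--(Z3) now give the two partition functions.

It remains to bound the density of the random variable $\dist(p,X_1)$ for every $p\in M$.
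We first show that a given value of $\dist(p,\cdot)$ is taken on at most six of the cylinders $T_v$.
Suppose that the image of $p$ lies on the edge $uu'$, or on the pendant edge at $u=u'$.
Its distance in $\Gamma$ to a vertex $v\notin\{u,u'\}$ equals $\alpha+\iota(v-u)/Q$ or $\alpha'+\iota(v-u')/Q$, where $\alpha$ and $\alpha'$ do not depend on $v$.
On $T_v$, the function $\dist(p,\cdot)$ exceeds this distance by an amount between $0$ and $1/(2Q)$.
As $\iota$ is at most two-to-one, a given value is taken for at most four such $v$, and possibly for $u$ and $u'$.

We now bound the contribution of a single cylinder $T_v$.
Each of its cross-sections separates $M$, and the adjacent collars are long.
Hence distances between points of $T_v$ are those of the product metric.
Let $s_p$ be the $s$-coordinate of $p$ if $p\in T_v$.
Otherwise, let $s_p=\ell$ if $p$ lies in the disk attached to $T_v$, and let $s_p=0$ if it does not.
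Suppose that $s_p+4\delta\leq s_1<s_2\leq\ell$.
A shortest path from $p$ to $(s_2,\omega)$ contains a point $(s_1-4\delta,\omega')$.
Let $\beta\leq\pi\delta$ be the distance from $\omega'$ to $\omega$ in the cross-section.
The triangle inequality gives
$$
\dist(p,(s_2,\omega))-\dist(p,(s_1,\omega))\geq\sqrt{(s_2-s_1+4\delta)^2+\beta^2}-\sqrt{(4\delta)^2+\beta^2}\geq\frac{s_2-s_1}2.
$$
So the region $s\geq s_p+4\delta$ contributes at most $16$ to the density.
The same holds for the region $s\leq s_p-4\delta$.

The remaining region has positive measure only if $p\in T_v$.
In that case the distance to $p$ is $\delta\sqrt{y^2+\theta^2}$, where $y=(s-s_p)/\delta\in[-4,4]$ and $\theta\in[0,\pi]$ is the angle in the cross-section.
In the coordinates $(y,\theta)$, the measure has density $O_d(\delta)$.
An interval of distances of length $\epsilon$ corresponds to a planar annulus of width $\epsilon/\delta$, which meets the rectangle in area $O(\epsilon/\delta)$.
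So this region contributes $O_d(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
We begin with the upper bound.
For every Borel set $U$, we have
\begin{equation}
\label{eq:subset}
\Big|\sum_{k=0}^n(-1)^k\binom nkp_k(t;U)\Big|\leq C\Lambda^n.
\end{equation}
Indeed, the sum is the expectation of $1-\chi$ for the subcomplex spanned by the sample points in $U$.
Given that there are $m\leq n$ of them, these points are independent with law $\mu(\,\cdot\mid U)$, so Propositions~\ref{prop:bollobas} and~\ref{prop:saddle} apply.

By \eqref{eq:K}, distance spheres have measure zero.
By Fubini's theorem, the distances $s_{ij}=\dist(X_i,X_j)$ with $i<j$ are therefore almost surely distinct.
Take $0\leq a<b$, and sort the simplices of $\VR(\X_n,b)$ that are not in $\VR(\X_n,a)$ by their longest edge.
The simplices with longest edge $\{i,j\}$ are the sets $\{i,j\}\cup\sigma$, where $\sigma$ is a possibly empty set of other vertices whose points have diameter at most $s_{ij}$ and lie within distance $s_{ij}$ of both $X_i$ and $X_j$.
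Given $X_i$ and $X_j$, the expectation of their signed count has modulus at most $C\Lambda^{n-2}$ by \eqref{eq:subset}.
Hence
$$
|E_n(b)-E_n(a)|\leq\binom n2C\Lambda^{n-2}\,\Prob(a<s_{12}\leq b)\leq CKn^2\Lambda^n(b-a).
$$

For the lower bound, fix a large $n$ and let $N=\lfloor n/\lambda\rfloor$.
As $q\to\infty$, we have
$$
Z_{N,q}(x)=\Big(1+\frac xN\Big)^N+\frac{x^2}{2Nq}\Big(1+\frac xN\Big)^{N-1}+O(q^{-2}),
$$
locally uniformly in $x\in\C$.
For the manifolds of Proposition~\ref{prop:hairs}, Equation~\eqref{eq:euler} therefore gives
$$
Nq\,\big|E_n\big(t+\tfrac1{Nq}\big)-E_n(t)\big|\longrightarrow|\tau^*(n,N)|.
$$
Fix $q$ such that this difference quotient exceeds $|\tau^*(n,N)|/2$.

To make the density positive, replace $\mu$ by $(1-\epsilon)\mu+\epsilon\mu_0$, where $\mu_0$ is the normalized volume.
On a closed manifold $\mu_0$ satisfies \eqref{eq:K} with some finite constant, as one sees in geodesic polar coordinates.
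Moreover, the values of $E_n$ are polynomials in $\epsilon$.
So for small $\epsilon$ the bound on the difference quotient persists, and \eqref{eq:K} holds with $K=K_d+1$.
We multiply all lengths by $K_d+1$ and apply Proposition~\ref{prop:saddle}.
\end{proof}

\begin{remark}
In the same examples, $1-E_n(t)$ can be made arbitrarily close to $\tau(n,N)$.
So the largest possible size of the expectation value itself has order $\Lambda^n$.
\end{remark}

\section{Expectation values on a fixed manifold}
On a fixed manifold we cannot compute $Z_t$, but we can estimate it on the positive axis, where there is no cancellation.
The following criterion shows that this is enough.
It is modelled on Wiman's theorem that a nonconstant entire function of order less than $1/2$ is unbounded on every ray \cite[Chapter~3]{Boas}.
Bounds for polynomials are used for a related purpose in approximate inclusion-exclusion \cite{LN}.

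\begin{proposition}
\label{prop:criterion}
Let $0<\eta<1$, $B\geq1$ and $R=(8e/\eta)^{2B}$.
Suppose that a positive integer $n$, a scale $t$ and a number $L$ with $6\leq L\leq\eta n$ satisfy
$$
\log Z_t(n)\geq L\qquad\text{and}\qquad\log Z_t(Rn)\leq BL.
$$
Then $|E_m(t)|\geq e^{L/3}$ for all but at most $\eta n$ of the integers $m\in[1,n]$.
\end{proposition}

\begin{proof}
Put $H=8e/\eta$ and $J=\lfloor L/(2\log H)\rfloor$.
Then $H^J\leq e^{L/2}$ and $R^{J+1}\geq e^{BL}$.
Since $\log H>3$, we also have $J+1\leq L\leq\eta n$.
The second hypothesis gives
$$
\sum_{k>J}p_k(t)\frac{n^k}{k!}\leq R^{-(J+1)}Z_t(Rn)\leq1.
$$
Consider the polynomial
$$
P(x):=\sum_{k=0}^J(-1)^k\binom xkp_k(t),
$$
which has degree at most $J$.
By \eqref{eq:euler} and the tail bound, $|P(m)|\leq|E_m(t)|+2$ for all integers $m\in[1,n]$.
On the other hand, $(-1)^k\binom{-n}k\geq n^k/k!$, so
$$
P(-n)\geq Z_t(n)-1\geq e^L-1.
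$$

Suppose that more than $\eta n$ integers $m\in[1,n]$ satisfy $|E_m(t)|<e^{L/3}$.
Put $h=\lfloor\eta n/(J+1)\rfloor$, so that $h\geq\eta n/(2J+2)$.
Taking every $h$-th of these integers, we find $m_0,\ldots,m_J$ among them with $|m_i-m_j|\geq h|i-j|$.
Lagrange interpolation at these nodes gives
$$
P(-n)\leq(e^{L/3}+2)\sum_{i=0}^J\frac{(2n)^J}{h^J\,i!\,(J-i)!}
\leq(e^{L/3}+2)\Big(\frac8\eta\Big)^J\frac{(J+1)^J}{J!}.
$$
Since $(J+1)^J/J!=\prod_{k=1}^J(1+1/k)^k\leq e^J$, we obtain $e^L-1\leq(e^{L/3}+2)e^{L/2}$.
This is false for $L\geq6$.
\end{proof}

To use the criterion, we build a manifold that consists, up to small volume, of $q$ copies of one sphere.
Two points will be nearly as far apart as possible when they lie in different copies at nearly the same position.
The simplices then resemble the configurations of the Widom-Rowlinson gas \cite{WR} with $q$ species.
We write $S$ for the round unit $d$-sphere and $d_S$ for its distance, and we put
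$$
D:=4+\pi,\qquad\kappa:=\frac1{\pi\sqrt{d+1}}.
$$

\begin{proposition}
\label{prop:spheres}
Let $q\geq2$.
Let $M$ be a closed smooth manifold of dimension $d\geq3$, or a closed orientable surface of genus at least $3q^2$.
Then there are a smooth metric on $M$, a number $r_0>0$, a compact set $\Omega\subset S$ with $\vol\Omega\geq\frac12\vol S$, and volume-preserving embeddings $\Omega\to M$, $x\mapsto x^i$, for $i=1,\ldots,q$, with the following properties.
\begin{itemize}
\item[(i)] The $q$ images are disjoint, and their union has volume at least $(1-1/q)\vol M$.
\item[(ii)] For $x,y\in\Omega$ and $i\neq j$, we have $\dist(x^i,y^j)\geq D-d_S(x,y)$.
\item[(iii)] For $x,y\in\Omega$ and all $i,j$, we have $\dist(x^i,y^j)\leq D-\min\{\kappa\,d_S(x,y),r_0\}$.
\end{itemize}
\end{proposition}

\begin{proof}
We construct a singular model, smooth it, and then correct its topology.

\emph{The model.}
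For each pair $i\neq j$, let $W_{ij}=W_{ji}\subset S$ consist of the vectors of an orthonormal basis of $\R^{d+1}$ and their negatives.
Choose these sets to be disjoint for different pairs, and let $W$ be their union.
Take copies $S_1,\ldots,S_q$ of $S$, and write $x^i$ for the copy of $x$ in $S_i$.
For $i<j$ and each $w\in W_{ij}$, join $w^i$ to $(-w)^j$ by a segment of length $4$.
This rule is symmetric in $i$ and $j$, and it defines a length space $Y$.
A path that traverses two segments has length at least $8>D$.
Since $d_S(y,-w)=\pi-d_S(y,w)$, it follows that for $i\neq j$
$$
d_Y(x^i,y^j)=D-\max_{w\in W_{ij}}\big(d_S(y,w)-d_S(x,w)\big).
$$
The expression in brackets changes sign when $w$ is replaced by $-w$, and its modulus is at least $|\langle x-y,w\rangle|$.
So the maximum is at least $|x-y|/\sqrt{d+1}\geq2\kappa\,d_S(x,y)$.
Hence
\begin{equation}
\label{eq:model}
D-d_S(x,y)\leq d_Y(x^i,y^j)\leq D-2\kappa\,d_S(x,y)\qquad(i\neq j).
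\end{equation}

Choose a compact set $\Omega_1\subset S$ with $\vol\Omega_1>(1-\frac1{2q})\vol S$ that misses every great circle through two linearly independent points of $W$.
By compactness there is $0<\sigma<1$ with two properties.
First, $\Omega_1$ has distance at least $3\sigma$ from $W$.
Second, for $x\in\Omega_1$ and $w\in W$, the half great circle from $w$ through $x$ to $-w$ has distance at least $\sigma$ from $W\setminus\{\pm w\}$.

\emph{Smoothing.}
Fix a segment from $w^i$ to $(-w)^j$.
We parametrize its union with $S_i$ and $S_j$ by pairs $(s,\omega)$, where $s\in[-\pi,4+\pi]$ and $\omega$ is a unit vector orthogonal to $w$.
The segment corresponds to $s\in[0,4]$.
If $x=w\cos\theta+\omega\sin\theta$ with $\theta\in[0,\pi]$, then $x^i$ has coordinates $(-\theta,\omega)$ and $x^j$ has coordinates $(D-\theta,\omega)$.
The metric is $ds^2+\psi_0(s)^2g_{S^{d-1}}$, where $\psi_0(s)$ is the sine of the distance from $s$ to $[0,4]$.

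For small $\epsilon<\sigma$, replace $\psi_0$ by a function $\psi\geq\psi_0$ that is smooth and positive on $(-\pi,4+\pi)$, equals $\psi_0$ outside $(-\epsilon,4+\epsilon)$, and is at most $2\epsilon$ on that interval.
This replaces the segment and two disks of radius $\epsilon$ by a neck.
Doing so for all segments gives a closed Riemannian manifold $M_1$ of volume $q\vol S+O(\epsilon)$.
The identity $S_i\to S_j$ is a translation in the coordinate $s$, so equal orientations of the spheres extend over the necks.
Thus $M_1$ is a connected sum of $h=(d+1)q(q-1)-q+1$ copies of $S^1\times S^{d-1}$.

Since $\psi\geq\psi_0$, the collapsing map $M_1\to Y$ is $1$-Lipschitz.
So (ii) holds in $M_1$ for $x,y\in\Omega_1$.
Conversely, we can reroute shortest paths in $Y$ around the finitely many disks, which gives
\begin{equation}
\label{eq:far}
\dist_{M_1}(x^i,y^j)\leq d_Y(x^i,y^j)+O(\epsilon)
\end{equation}
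uniformly for $x,y\in\Omega_1$.

When $y$ is close to $x$, we need a bound without this error term.
For $x\in\Omega_1$, $i\neq j$ and $w\in W_{ij}$, the curve from $x^i$ to $x^j$ on which $\omega$ is constant misses all other necks.
It has length exactly $D$, and we call it a {\bf meridian} of $x$.
We claim the following.
\begin{itemize}
\item[($*$)] For every $\sigma'\in(0,\sigma]$ there is $r(\sigma')>0$, independent of $\epsilon$, with the following property. If $x,y\in\Omega_1$, $d_S(x,y)\leq r(\sigma')$ and $i\neq j$, then $x^i$ and $y^j$ are joined by a path of length at most $D-\kappa\,d_S(x,y)$ that stays within distance $\sigma'$ of a meridian of $x$.
\end{itemize}
To see this, choose $w\in W_{ij}$ with $d_S(y,-w)-d_S(x,-w)\leq-2\kappa\,d_S(x,y)$.
Follow the corresponding meridian from $x^i$, stop at the point $z^j$ at distance $\sigma'$ before its end, and continue along the spherical geodesic to $y^j$.
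This path has length $D+d_S(y,z)-d_S(x,z)$.
The functions $d_S(\cdot,z)$ and $d_S(\cdot,-w)$ have the same gradient at $x$.
On the ball of radius $\sigma'/2$ about $x$, their Hessians are bounded in terms of $\sigma'$.
So the length is at most $D-2\kappa\,d_S(x,y)+O_{\sigma'}(d_S(x,y)^2)$, which proves ($*$).

We use ($*$) for $d_S(x,y)\leq r(\sigma)$, and \eqref{eq:model} and \eqref{eq:far} for the other pairs.
For $i=j$ we use \eqref{eq:far} and $d_Y\leq\pi$.
In this way we can fix $\epsilon$ so small that, for $x,y\in\Omega_1$,
\begin{equation}
\label{eq:strict}
\dist_{M_1}(x^i,y^j)<D\qquad\text{if }x\neq y\text{ or }i=j.
\end{equation}
We also require that $\vol M_1<(q+\frac12)\vol S$.

\emph{Correcting the topology.}
If $d=2$, then $h\leq3q^2$, so $M$ is a connected sum of $M_1$ with a surface.
If $d\geq3$, then surgery on one circle $S^1\times\{\mathrm{pt}\}$ in each summand, with the product framing, turns $M_1$ into a sphere.
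A connected sum then gives $M$.
In both cases, the set $\Sigma$ of Proposition~\ref{prop:surgery} has dimension at most $d-2$.
Hence, for each neck, the coordinates $\omega$ of the points of $\Sigma$ form a null set in $S^{d-1}$.
So for almost every $x\in\Omega_1$, all meridians of $x$ miss $\Sigma$.
Choose a compact set $\Omega$ of such points with $\vol\Omega\geq(1-\frac1{2q})\vol S$.
Choose $\sigma'\in(0,\sigma]$ such that the meridians of points of $\Omega$ have distance at least $2\sigma'$ from $\Sigma$.
For $x,y\in\Omega$, the paths in ($*$) then avoid a fixed neighborhood of $\Sigma$.

The pairs $(x^i,y^j)$ with $x,y\in\Omega$ and with $i=j$ or $d_S(x,y)\geq r(\sigma')$ form a compact set.
By \eqref{eq:strict}, their distances are at most $D-2r_0$ for some $r_0>0$.
Since $\Sigma$ has codimension at least $2$, each such pair is joined by a path of length less than $D-r_0$ that misses $\Sigma$.
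After a small extension at its ends, the same path serves all nearby pairs.
By compactness, we can choose all these paths to avoid a fixed neighborhood of $\Sigma$.

Now apply Proposition~\ref{prop:surgery} with a neighborhood that is avoided by both families of paths, and keep the volume below $(q+\frac12)\vol S$.
The paths survive, which gives (iii).
Distances do not decrease, which gives (ii).
Finally, (i) holds because $(q-\frac12)/(q+\frac12)\geq1-1/q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
There are constants $C_1,C_2\geq1$, depending only on $d$, such that the following holds for $0<r\leq1$.
The sphere $S$ has a Borel partition into at most $C_1r^{-d}$ cells of diameter less than $r$, and a ball of radius $r/\kappa$ in $S$ has volume at most $\frac12C_2r^d\vol S$.
Put
$$
b=4C_1C_2,\qquad B=4b,\qquad R=(8e/\eta)^{2B},\qquad q=\lceil4R^2\rceil.
$$
If $d=2$, we assume that the genus is at least $3q^2$.
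Equip $M$ with the metric of Proposition~\ref{prop:spheres}.
Given a large $n$, let $k=\lfloor n/R\rfloor$, define $r$ by $C_2kr^d=1/4$, and put $t=D-r$.
We may assume that $r\leq\min\{r_0,1\}$.

We first bound $Z_t$ from below.
By (iii), points $x_1^{i_1},\ldots,x_k^{i_k}$ have diameter at most $t$ if $x_1,\ldots,x_k\in\Omega$ have mutual distances at least $r/\kappa$.
Choose such points one at a time.
The copies of $\Omega$ have total measure at least $1/2$, and each earlier point excludes a set of measure at most $C_2r^d$.
So $p_k(t)\geq4^{-k}$, and
$$
\log Z_t(n)\geq k\log\frac n{4k}\geq k\log\frac R4=:L.
$$

For the upper bound, partition $\Omega$ into $N\leq C_1r^{-d}=bk$ cells of diameter less than $r$.
Let $u$ be the total measure of the $q$ copies of one cell.
By (ii), all distances between different copies of this cell exceed $t$.
By (Z1) and (Z3), the partition function of their union is at most
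$$
1+q(e^{xu/q}-1)\leq(1+xu)e^{xu/q}.
$$
The complement of the copies of $\Omega$ has measure at most $1/q$.
So (Z1), (Z2) and the concavity of the logarithm give
$$
\log Z_t(x)\leq\frac{2x}q+N\log\Big(1+\frac xN\Big)\leq\frac{2x}q+bk\log\Big(1+\frac xk\Big),
$$
where we used that $N\log(1+x/N)$ increases with $N$.
We have $Rn\leq2R^2k$ and $R\geq64$.
Therefore
$$
\log Z_t(Rn)\leq k+bk\log(1+2R^2)\leq4bk\log\frac R4=BL.
$$

For large $n$ we have $6\leq n/R\leq L\leq n/\sqrt R\leq\eta n$.
By Proposition~\ref{prop:criterion}, all but at most $\eta n$ of the integers $m\leq n$ satisfy $|E_m(t)|\geq e^{m/(3R)}$.
This holds for every large $n$, so the theorem follows with $c=1/(3R)$.
\end{proof}

\section{Probability on a projective space}
Let $M$ be $\R P^d$ or $\C P^d$ with $d\geq2$, and let $\mu$ be the normalized volume.
We represent points by unit vectors and normalize the metric by $\cos\dist(u,v)=|\langle u,v\rangle|$.
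Fix $0<r<1$ and put $t=\arccos r$.
The points at distance more than $t$ from $v$ form the set
$$
F_v:=\{u\in M~|~|\langle u,v\rangle|<r\}.
$$
Its measure $\Delta$ does not depend on $v$, and it increases continuously from $0$ to $1$ with $r$.
We will show that $\Delta\log Z_t(y/\Delta)$ has order $\log^2y$ over a long range of $y$.
The first step adapts Witsenhausen's averaging argument for sets without orthogonal pairs \cite{Wit}.

\begin{proposition}
\label{prop:pairs}
For every Borel set $U\subseteq M$,
$$
\int_U\mu(F_v\cap U)\,d\mu(v)\geq\Delta\,\mu(U)\Big(\mu(U)-\frac1{d+1}\Big).
$$
\end{proposition}

\begin{proof}
Put $q=d+1$ and $a=\mu(U)$.
We may assume that $a\geq1/q$.
For $0\leq s<1$, the $q\times q$ matrix with diagonal entries $1$ and all other entries $s$ is positive definite.
So it is the Gram matrix of $q$ unit vectors.
Apply a Haar-random orthogonal or unitary map to these vectors, and let $Y$ be the number of resulting points in $U$.
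Then $\E[Y(Y-1)]\geq qa(qa-1)$ by Jensen's inequality.

The group acts transitively on ordered pairs of points at a given distance.
So each pair of these points has the law of $(X_1,X_2)$ conditioned on $|\langle X_1,X_2\rangle|=s$.
Under this law, both points lie in $U$ with probability at least $a(qa-1)/(q-1)\geq a(a-1/q)$.
Integrating over $s<r$ gives the claim.
\end{proof}

The upper bound is a continuous version of the container algorithm of Kleitman and Winston \cite{KW}.

\begin{proposition}
\label{prop:containers}
If $e^2\leq y\leq(d+1)/4$, then $\log Z_t(y/\Delta)\leq5\Delta^{-1}\log^2y$.
\end{proposition}

\begin{proof}
For a Borel set $U$ with $\mu(U)>1/y$, define
$$
U^*:=\{v\in U~|~\mu(F_v\cap U)\geq\Delta\mu(U)/4\}.
$$
Proposition~\ref{prop:pairs}, applied to $U\setminus U^*$, gives $\mu(U\setminus U^*)\leq\mu(U)/4+1/(d+1)\leq\mu(U)/2$.

Given a tuple $(x_1,\ldots,x_k)$, start with $U=M$ and $I=\emptyset$.
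Repeat the following as long as $\mu(U)>1/y$.
\begin{itemize}
\item If $x_i\in U^*$ for some $i\notin I$, take the least such $i$, add it to $I$, and replace $U$ by $U\setminus F_{x_i}$.
\item Otherwise, replace $U$ by $U\setminus U^*$.
\end{itemize}
These steps multiply $\mu(U)$ by at most $1-\Delta/4$ and $1/2$ respectively.
So the procedure stops, and at the end $|I|\leq\ell:=1+4\Delta^{-1}\log y$.
Running it on the subtuple $(x_i)_{i\in I}$ produces the same steps.
Hence the final set $U$ depends only on that subtuple, and the dependence is measurable by Fubini's theorem.
If the tuple has diameter at most $t$, then every $x_i$ with $i\notin I$ stays in $U$ throughout.
Summing over the possible sets $I$, we find
$$
p_k(t)\leq\sum_{j\leq\ell}\binom kjy^{-(k-j)}.
$$
It follows that
$$
Z_t(y/\Delta)\leq e^{1/\Delta}\sum_{j\leq\ell}\frac{(y/\Delta)^j}{j!}\leq e^{2/\Delta}y^{\ell}.
$$
Thus $\Delta\log Z_t(y/\Delta)\leq2+\log y+4\log^2y\leq5\log^2y$.
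\end{proof}

For the lower bound we use the occupancy argument of Davies, Jenssen, Perkins and Roberts \cite{DJPR}, in the continuous form given by Jenssen, Joos and Perkins \cite{JJP}.

\begin{proposition}
\label{prop:occupancy}
Fix $d\geq2$ and $y\geq1$.
For all sufficiently small $r$, we have $\log Z_t(y/\Delta)\geq\frac18\Delta^{-1}\log^2y$.
\end{proposition}

\begin{proof}
We first show that $\mu(F_u\cap F_v)=o(\Delta)$ as $r\to0$, uniformly for $u\in F_v$.
Let $r\leq1/2$, and write $u=\theta v+\sqrt{1-|\theta|^2}\,v'$, where $|\theta|<r$ and $v'$ is a unit vector orthogonal to $v$.
Every $z\in F_u\cap F_v$ satisfies $|\langle z,v'\rangle|<2r$.
For a uniform unit vector $z$, the direction of its projection to $v^\perp$ is uniform and independent of $\langle z,v\rangle$.
So $\mu(F_u\cap F_v)/\Delta$ is at most the probability that a given coordinate of a uniform unit vector in $v^\perp$ has modulus less than $3r$.
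This tends to $0$.
We take $r$ so small that $\mu(F_u\cap F_v)\leq\Delta/(2y)$ whenever $u\in F_v$.

Fix $0<x\leq y/\Delta$, and put $\nu=xZ_t'(x)/Z_t(x)$.
Let $\Pi$ be a Poisson process of intensity $x\mu$, conditioned to have diameter at most $t$.
Call a point $u$ {\bf free} if $\Pi\cap F_u=\emptyset$.
This event has probability $Z_t(x;M\setminus F_u)/Z_t(x)$, which does not depend on $u$.
Since $Z_t'(x)=\int_MZ_t(x;M\setminus F_u)\,d\mu(u)$, the probability equals $\nu/x$.

Fix $v$, and let $T$ be the set of points of $F_v$ that are within distance $t$ of all points of $\Pi\setminus F_v$.
Given $\Pi\setminus F_v$, the process $\Pi\cap F_v$ is a Poisson process of intensity $x\mu$ on $T$, conditioned to have diameter at most $t$.
By (Z1) and Jensen's inequality,
$$
\frac\nu x=\Prob(v\text{ is free})=\E\Big[\frac1{Z_t(x;T)}\Big]\geq e^{-x\E[\mu(T)]}.
$$
The conditional intensity of $\Pi\cap F_v$ at $z\in T$ is $xZ_t(x;T\setminus F_z)/Z_t(x;T)\leq x$.
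So a point $u\in T$ fails to be free with conditional probability at most $x\mu(F_u\cap F_v)\leq1/2$.
Hence $\Prob(u\in T)\leq2\nu/x$ for every $u\in F_v$, and $x\E[\mu(T)]\leq2\Delta\nu$.

Combining these estimates gives $\Delta x\leq\Delta\nu\,e^{2\Delta\nu}\leq e^{4\Delta\nu}$, that is, $\nu\geq\log(\Delta x)/(4\Delta)$.
Therefore
\[
\log Z_t(y/\Delta)\geq\int_{1/\Delta}^{y/\Delta}\frac{\log(\Delta x)}{4\Delta}\,\frac{dx}x=\frac{\log^2y}{8\Delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:projective}]
Put $B=160$, $R=(8e/\eta)^{2B}$ and $d_0=\lceil4R^2\rceil$, and fix $d\geq d_0$.
Given a large $n$, choose $r$ such that $\Delta=R/n$, and put $L=n\log^2R/(8R)$.
Then $6\leq L\leq\eta n$.
Proposition~\ref{prop:occupancy} with $y=R$ gives $\log Z_t(n)\geq L$.
Proposition~\ref{prop:containers} with $y=R^2$ gives $\log Z_t(Rn)\leq160L$.
Let $c=\log^2R/(24R)$.
By Proposition~\ref{prop:criterion}, all but at most $\eta n$ of the integers $m\leq n$ satisfy $|E_m(t)|\geq e^{cm}$.

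Let $\mathcal N$ be the set of all $m$ for which there is a scale $t_m$ with $|E_m(t_m)|\geq e^{cm}$ and $0<\Delta\leq R/m$.
We have just shown that $\mathcal N$ has lower density at least $1-\eta$.

It remains to show that $\VR(\X_m,t_m)$ is contractible with high probability.
Let $Y$ count the indices $i$ for which $F_{X_i}$ contains no sample point.
If $Y>0$, then the complex is a cone.
For $m\geq2R$ we have $\E[Y]=m(1-\Delta)^{m-1}\geq me^{-2R}$.
The variable $\Theta=\mu(F_{X_1}\cap F_{X_2})$ takes values in $[0,\Delta]$ and has mean $\Delta^2$.
By convexity, the probability that the indices $1$ and $2$ are both counted is at most
$$
\E[(1-2\Delta+\Theta)^{m-2}]\leq(1-\Delta)(1-2\Delta)^{m-2}+\Delta\leq(1-\Delta)^{2m-2}+2\Delta.
$$
So the variance of $Y$ is at most $m+2m^2\Delta\leq(1+2R)m$.
Chebyshev's inequality now gives $\Prob(Y=0)=O(1/m)$.
\end{proof}

\end{document}
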